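# Tight Lower Bounds for Patrolling Unit-Time Stars, and Integer Pinwheel Scheduling in Expectation at Density One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klaška, Kučera, Musil, and Řehák introduced a patrolling game where damage is the cost of the attacked target times the time to detection. They proved that finite memory approaches the optimum, and showed on a two-leaf star that both randomization and memory help. We determine how far these results can be improved on stars with unit traversal times whose $n$ leaves are targets of arbitrary costs. We prove an explicit lower bound on the expected damage and construct a finite-memory strategy attaining it. The worst-case number of memory elements needed is exactly $2^{n-1}$. The largest gain from randomization is exactly $(\sqrt{313}-11)/4\approx1.673$, and the largest gain from memory is exactly $(9+\sqrt{41})/12\approx1.284$. We also show that every pinwheel instance with integer periods and density at most one can be scheduled in expectation, conditionally on any history and on the next move. The threshold for deterministic schedules is $5/6$.

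## 1 Introduction

This paper belongs to the study of *adversarial patrolling*, where a Defender walks among targets and an Attacker who knows the Defender's strategy chooses when and where to strike. In the model of Klaška, Kučera, Musil, and Řehák [9], an attack on target $j$ causes damage at rate $\alpha_j$ until the Defender arrives. The Attacker sees the whole history, including the edge the Defender has just entered.

The authors of [9] prove that an optimal strategy exists and that finite-memory strategies come arbitrarily close to it. They search for such strategies by gradient descent, without a guarantee of optimality. Their motivating example is a star with two leaves of costs $2$ and $1$. Deterministic strategies concede damage $8$, memoryless ones about $7.7$, and a randomized strategy with memory concedes $6$.

We ask how far such improvements can go. Counting visits gives one obstacle: on a star with unit traversal times and total cost $A$, the damage is at least $2A$. This bound ignores the Attacker's choice of moment. We find the missing obstacles by removing the targets one at a time, in order of decreasing cost. Two numbers describe everything that the removed targets leave to the others: how often the Defender is free, and how much those free moments can be shifted. Reversing the removal constructs an optimal strategy.

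**Our contribution** is the following. All edges take unit time, and the targets of a star are its leaves.

- We characterize the value of every star by an explicit test, which runs in polynomial time for rational inputs. An optimal finite-memory strategy always exists (Theorems 3.3 and 4.3).
- We show that $2^{n-1}$ memory elements suffice for $n$ leaves. They are necessary for some costs whose ratios are doubly exponential (Theorem 5.1).
- We determine the largest gains from randomization and memory on stars. The first rises from $4/3$ in [9] to about $1.673$. For the second, the example of [9] is extremal (Theorem 5.2).
- On a complete graph, we show that integer bounds $D_j$ on the expected detection times can be met exactly when $\sum_j1/D_j\le1$. The same holds for real bounds $D_j\ge3$. The constant $3$ cannot be lowered, and the integer result fails if the Attacker foresees two moves (Theorem 6.1 and Proposition 6.2).

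### 1.1 Related work

Later work on the model of [9] treats richer objectives [10] and heuristics for allocating memory [13]. We know of no earlier exact solution for stars with arbitrary costs. Complete graphs have been studied for a different objective, the probability of detection before a deadline [1, 2]. Those papers also compose strategies from strategies for fewer targets.

The deterministic version of our problem is *pinwheel scheduling* [6], or *bamboo garden trimming* [5] in its optimization form. Given positive integers $a_j$, one seeks a sequence of tasks in which every $a_j$ consecutive entries include task $j$. The *density* is $\sum_j1/a_j$. Kawamura [7] proved the conjecture of Chan and Chin [3] that every instance of density at most $5/6$ has such a sequence. The instances $(2,3,M)$ show that this is tight. Deciding schedulability is NP-hard even at density one [11, 12], and PSPACE-complete in general [4].

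The closest randomized result is due to Kempe, Schulman, and Tamuz [8]. They attain a counting bound in a security game where no target has more than half of the total cost. Their Attacker has a different utility and does not observe the walk. Mellor et al. [14] minimize expected detection time, also against an Attacker who does not observe the walk.

Our schedules use standard hitting-time inequalities and the device of watching a Markov chain on a subset of its states [15]. Beyond these, we use the existence theorem of [9] and Kawamura's computer-assisted theorem.

## 2 The Model

We recall the game of [9] for the two families of graphs considered here.

### 2.1 Terrain model

There are $n\ge2$ targets with real costs $\alpha_1\ge\dots\ge\alpha_n>0$. We put $A=\sum_j\alpha_j$.

- In a *star*, each target is joined in both directions to a center, which is not a target.
- In a *complete graph*, all vertices are targets and every two distinct vertices are joined in both directions.

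Every edge takes one time unit.

### 2.2 Defender and Attacker

A Defender's strategy $\gamma$ maps each history of visited vertices to a distribution on the next vertex. A *regular* strategy is a finite Markov chain on pairs (vertex, memory element) that respects the edges. We allow real transition probabilities. A *memoryless* strategy has one memory element per vertex.

An *observation* consists of a history $v_1,\dots,v_t$ and the next edge $v_t\to v_{t+1}$. An Attacker's strategy $\pi$ decides after each observation whether to wait or to attack a target, and it attacks at most once. An attack on $j$ lasts from the departure from $v_t$ until the next arrival at $j$. Its damage is $\alpha_j$ times this duration, which may be infinite. The damage is zero if there is no attack.

### 2.3 Protection value

With $\mathcal D^\pi$ denoting the damage and $v$ the initial vertex, put
$$\operatorname{Val}(\gamma)=\min_v\sup_\pi\mathbb E^{\gamma,v}[\mathcal D^\pi],\qquad \operatorname{Val}=\inf_\gamma\operatorname{Val}(\gamma).$$
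For regular strategies, the minimum also ranges over the initial memory element. By [9, Theorem 3.1], the infimum is attained on every patrolling graph.

A strategy with a fixed start is *$c$-safe* if, after every observation of positive probability, every attack has conditional expected damage at most $c$. Equivalently, the conditional expected duration of an attack on $j$ never exceeds the *budget*
$$D_j=c/\alpha_j .$$
Note that $D_1\le\dots\le D_n$.

**Lemma 2.1.** *Every $c$-safe strategy has value at most $c$. Every optimal strategy, with its best start, is $\operatorname{Val}$-safe. Hence $\operatorname{Val}\le c$ if and only if a $c$-safe strategy exists.*

*Proof.* The first claim follows by conditioning on the observation at which the attack starts.

For the second, we adapt an argument from the proof of [9, Theorem 3.2]. Suppose an observation of probability $p>0$ admits an attack with conditional expected damage at least $\operatorname{Val}+\eta$, where $\eta>0$. Let the Attacker use this attack if the observation occurs. If the walk deviates from the observation, the continuation is itself a Defender's strategy. The Attacker can then secure $\operatorname{Val}-\delta$ for any $\delta>0$. The total is at least $\operatorname{Val}+p\eta-(1-p)\delta$, contradicting optimality for small $\delta$. ∎

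#### 2.3.1 Discussion

The star of [9] has costs $(2,1)$. For $c=6$, its budgets are $(3,6)$. After leaf 2, the Defender must choose leaf 1. After leaf 1, it may choose another leaf with probability at most $1/2$. Choosing leaf 2 with exactly this probability meets both budgets.

Now add a third leaf of tiny cost. The same restrictions make an attack on leaf 2, started as the Defender heads for leaf 3, last at least $1+2+4=7$ time units on average. Rare visits to leaf 3 do not help, because the Attacker waits for one. Our results show that the value jumps from $6$ to $(5+\sqrt{57})/2\approx6.27$ for every $0<\alpha_3\le1/8$.

## 3 A Lower Bound on the Protection Value

In this section we introduce a class of scheduling problems that is closed under removing a target.

### 3.1 Schedules

Fix positive budgets $D_j$ and real numbers $m\ge1$ and $g\ge0$. An *$(m,g)$-schedule* is a Markov chain $P$ on a nonempty countable set of states. Each state $a$ has a target $\ell(a)$ as its *label* and a *delay* $u(a)\in[0,g]$. For each target $j$ there is a bounded function $x_j$ on the states such that
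$$x_j(a)\le D_j-[\ell(a)\ne j],\tag{S1}$$
$$x_j(a)+u(a)\ge m+\sum_bP(a,b)\Big(u(b)+[\ell(b)\ne j]\,x_j(b)\Big).\tag{S2}$$
Here $[\,\cdot\,]$ is the indicator of a condition. Visits are nominally $m$ time units apart, and each is postponed by its delay. The number $x_j(a)$ bounds the expected wait for the next visit to $j$.

Run the chain from $X_0=a$, and let $N_j$ be the first $t\ge1$ with $\ell(X_t)=j$. Every stopping time $N$ with $1\le N\le N_j$ has finite mean and satisfies
$$x_j(a)+u(a)\ge m\,\mathbb E N+\mathbb E\Big(u(X_N)+[\ell(X_N)\ne j]\,x_j(X_N)\Big).\tag{1}$$
Indeed, iterating (S2) gives (1) for $\min(N,t)$, and boundedness of $u$ and $x_j$ lets us take $t\to\infty$. In particular,
$$x_j(a)+u(a)\ge m\,\mathbb E N_j\ge m.\tag{2}$$

**Lemma 3.1.** *Let $m=2$ for a star and $m=1$ for a complete graph.*

1. *The sequence of targets visited by a $c$-safe strategy is described by an $(m,0)$-schedule.*
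2. *An $(m,0)$-schedule with $s<\infty$ states gives a $c$-safe regular strategy with at most $s$ memory elements per vertex. For a complete graph, we require that consecutive labels always differ.*

*Proof.* For the first part, take as states the histories of positive probability that contain an edge and end in a target. Label each by its last vertex, and let a transition extend the history to the next target. Let $x_j(a)$ be the conditional expected time to the next visit to $j$. Then (S2) is an equality.

If $\ell(a)\ne j$, an attack on $j$ at the last edge of $a$ has expected duration $1+x_j(a)\le D_j$. If $\ell(a)=j$, averaging over attacks at the next edge gives $x_j(a)\le D_j$. This proves (S1).

For the second part, simulate the chain and keep its state in memory. Consider an attack on $j$ started as the Defender heads for $\ell(b)$ in state $b$. By (2), its expected duration is at most $1+[\ell(b)\ne j]x_j(b)\le D_j$. On a star, the attack may also start as the Defender leaves a leaf in state $a$. Its expected duration is then at most $x_j(a)\le D_j$. These bounds hold conditionally on the memory, so they hold conditionally on the observation. ∎

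### 3.2 Removing a target

For a budget $D>m$, define
$$e=D-m-1,\qquad m'=\frac{mD}{D-m},\qquad g'=\frac{Dg+\min\{De,me\}}{D-m}.\tag{3}$$

**Lemma 3.2.** *Consider an $(m,g)$-schedule for at least two targets, and put $D=D_1$. Then $D>m$ and $g'\ge0$. With suitable new delays, the chain watched only on states whose label is not $1$ is an $(m',g')$-schedule for the remaining targets.*

*Proof.* Call a state *free* if its label is not $1$. Start at a free state $a$, and let $N\ge1$ be the time of the next free state. By (2) for target 2, free states exist and $\mathbb EN<\infty$.

Put $\varphi=x_1+u$. Since $x_1\le D$, condition (S2) gives, at every state $s$,
$$\varphi(s)\ge m+\sum_bP(s,b)\big(\varphi(b)-D\,[\ell(b)=1]\big).$$
Exactly $N-1$ of the states $X_1,\dots,X_N$ have label $1$. Summing up to time $N$ therefore gives
$$(D-m)\,\mathbb EN\ge D+\mathbb E\varphi(X_N)-\varphi(a).\tag{4}$$
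The right side is positive when $\varphi(a)$ is close to its infimum over free states. Hence $D>m$.

Define
$$\psi=u+\frac{m\varphi}{D-m}.$$
By (4),
$$m\,\mathbb EN+\mathbb Eu(X_N)-u(a)\ge m'+\mathbb E\psi(X_N)-\psi(a).$$
Combining this with (1), we obtain for every $j\ne1$
$$x_j(a)+\psi(a)\ge m'+\mathbb E\Big(\psi(X_N)+[\ell(X_N)\ne j]\,x_j(X_N)\Big).$$
This is (S2) for the watched chain with delays $\psi$. It is unchanged by subtracting a constant from $\psi$, and (S1) is inherited.

It remains to bound the range of $\psi$. At a free state, (2) and (S1) give
$$m\le\varphi\le m+e+u.$$
Thus $r\le u\le g$, where $r=\max\{0,-e\}$. Consequently,
$$(D-m)r+m^2\le(D-m)\psi\le Dg+m(m+e).$$
The upper bound exceeds the lower by $Dg+me-(D-m)r=(D-m)g'$. So $g'\ge0$, and a translate of $\psi$ takes values in $[0,g']$. ∎

We now define when a list $D_1\le\dots\le D_n$ *passes the test from $(m,g)$*.

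- For $n=1$, it passes if $D_1\ge m$.
- For $n\ge2$, it passes if $D_1>m$, the number $g'$ given by (3) with $D=D_1$ is nonnegative, and $D_2,\dots,D_n$ passes from $(m',g')$.

The recurrence can also be written as
$$\frac1{m'}=\frac1m-\frac1D,\qquad \frac{g'}{m'}=\frac gm+\min\Big\{\frac em,\frac eD\Big\}.\tag{5}$$
The comparisons between budgets and successive values of $m$ are therefore jointly equivalent to the *counting condition* $\sum_jm/D_j\le1$. The conditions $g'\ge0$ are the additional obstacles. They disappear once $g$ reaches $1$:
$$g\ge1\text{ and }D>m\quad\Longrightarrow\quad g'\ge1.\tag{6}$$
Indeed, $g'\ge g$ if $e\ge0$, and $g'=D(g+e)/(1+e)\ge D$ if $e<0$.

**Theorem 3.3.** *If a star has $\operatorname{Val}\le c$, its budgets pass the test from $(2,0)$. If a complete graph has $\operatorname{Val}\le c$, its budgets pass from $(1,0)$.*

*Proof.* Lemmas 2.1 and 3.1 give a schedule. Apply Lemma 3.2 until only target $n$ remains. For the final schedule, (S1) and (S2) give $D_n+u(a)\ge m+\inf u$ at every state. Hence $D_n\ge m$. ∎

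## 4 Strategy Synthesis Algorithm

We show that Theorem 3.3 is tight for every star. The first construction handles lists in which no target dominates. The second inserts a dominating target into a schedule for the others.

### 4.1 Balancing credits

We choose the bounds $x_j$ first and then find transition probabilities that realize them. It is convenient to work with the *credits* $y_j=D_j-x_j$.

**Lemma 4.1.** *Suppose $\sum_jm/D_j=1$. Let a nonempty finite set of labeled states carry credits such that:*

1. *$y_{\ell(a)}(a)=0$, and $y_j(a)\ge1$ for $j\ne\ell(a)$;*
2. *$\sum_jy_j(a)/D_j$ does not depend on $a$;*
3. *for each state $a$ and target $k$, there is a state $a\cdot k$ with label $k$ and $y_j(a\cdot k)\le y_j(a)+m$ for all $j$.*

*Then there is an $(m,0)$-schedule on these states whose transitions have the form $a\to a\cdot k$.*

*Proof.* Put $x_j=D_j-y_j$. The first assumption gives (S1). Fix $a$ and define a matrix indexed by targets:
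$$M(k,j)=\frac{m+y_j(a)-y_j(a\cdot k)}{D_j}.$$
Its entries are nonnegative by the third assumption, and its rows sum to one by the second. Let $q$ be a stationary distribution of $M$, and set $P(a,a\cdot k)=q_k$. Stationarity says that
$$q_jD_j=m+y_j(a)-\sum_kq_k\,y_j(a\cdot k).\tag{7}$$
Since $y_j(a\cdot j)=0$, it follows that
$$m+\sum_{k\ne j}q_k\big(D_j-y_j(a\cdot k)\big)=D_j-y_j(a),$$
which is (S2). ∎

### 4.2 Inserting a target

**Lemma 4.2.** *Let $D=D_1$ satisfy $m<D\le2m$, and let $g'\ge0$. Assume that $(m,g)=(2,0)$ or $m\ge3$. If the other targets have an $(m',\min\{g',1\})$-schedule with $s<\infty$ states, then all targets have an $(m,g)$-schedule with $2s$ states.*

*Proof.* Write $P'$ for the transitions of the given schedule and $w$ for its delays. Put $\beta=D-m$ and $r=\max\{0,-e\}<1$. From $g'\ge0$ we get $g\ge r$ and $g+e\ge0$. In both permitted cases for $(m,g)$, we have
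$$m\ge2+r.\tag{8}$$

Let $\lambda(a)=w(a)/g'\in[0,1]$, with $\lambda(a)=0$ if $g'=0$. Define
$$u(a)=r+\lambda(a)(g-r),\qquad f(a)=\lambda(a)(g+e).$$
Since $g'=g-r+m(g+e)/\beta$, we have
$$w(a)=u(a)-r+\frac{mf(a)}\beta.\tag{9}$$
Thus $r\le u(a)\le g$ and $0\le f(a)\le\beta/m\le1$. Also $f(a)\le u(a)+e$, because this inequality is affine in $\lambda(a)$ and holds at $0$ and $1$.

Keep each old state $a$ with its label and its bounds $x_j(a)$ for $j\ne1$, and give it delay $u(a)$. Add a state $a^*$ with label $1$ and delay $0$. Put
$$\bar f(a)=\sum_bP'(a,b)f(b),\qquad \theta_a=\frac{f(a)}{m+\bar f(a)},\qquad q_a=\frac{\beta}{m+\bar f(a)}.$$
Then $0\le\theta_a\le1$ and $0<q_a\le1$. The transitions are as follows.

- From $a$, with probability $\theta_a$ move to an old state drawn from $P'(a,\cdot)$. Otherwise move to $a^*$.
- From $a^*$, with probability $q_a$ move to an old state drawn from $P'(a,\cdot)$. Otherwise stay at $a^*$.

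*The inserted target.* Set $x_1(a)=m+f(a)-u(a)$ and $x_1(a^*)=D$. Condition (S1) holds because $x_1(a)\le m+e=D-1$. Condition (S2) consists of the identities
$$m+f(a)=m+\theta_a\big(m+\bar f(a)\big),\qquad D=m+q_a\big(m+\bar f(a)\big).$$

*The other targets.* Fix $a$ and $j\ne1$. Put
$$R=\sum_bP'(a,b)\Big(u(b)+[\ell(b)\ne j]\,x_j(b)\Big),\qquad x_j(a^*)=\frac m{q_a}+R.$$
Then (S2) is an equality at $a^*$. Its right side at $a$ is
$$S=m+(1-\theta_a)\frac m{q_a}+R=m'+\frac m\beta\big(\bar f(a)-f(a)\big)+R,$$
where we used $m'=m+m^2/\beta$. By (9) and by (S2) for the given schedule,
$$S=u(a)-w(a)+m'+\sum_bP'(a,b)\Big(w(b)+[\ell(b)\ne j]\,x_j(b)\Big)\le u(a)+x_j(a).$$
So (S2) holds at $a$, where (S1) is inherited. Finally, (8), (9), and $w(a)\le1$ give
$$x_j(a^*)=S-m+\frac{mf(a)}\beta\le x_j(a)-m+r+w(a)\le D_j-1.$$
This is (S1) at $a^*$. ∎

### 4.3 The value of a star

**Theorem 4.3.** *A star has $\operatorname{Val}\le c$ if and only if the budgets $D_j=c/\alpha_j$ pass the test from $(2,0)$. For rational costs and $c$, this is decidable in polynomial time. Every star has an optimal regular strategy with at most*
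$$\min\{2^{n-1},\ n\log_2(3A/\alpha_n)\}$$
*memory elements per vertex.*

*Proof.* Necessity is Theorem 3.3. For sufficiency, we prove the following claim by induction on $n$.

*Suppose a list passes from $(m,g)$, where $(m,g)=(2,0)$ or $m\ge3$. Then it has an $(m,g)$-schedule with $(n-t)2^t$ states, for some $0\le t<n$ with $m^{2^t}\le D_n$.*

If $n=1$, use one state with $u=0$ and $x_1=m$.

Suppose $n\ge2$ and $D_1\ge m^2/(m-1)$. The numbers $p_j=m/D_j$ are at most $1-1/m$ and have sum at most one. Since $n(1-1/m)\ge1$, we can decrease the budgets until $\sum_jp_j=1$ while keeping $p_j\le1-1/m$. Take one state $i$ for each target $i$, with $i\cdot k=k$ and
$$y_i(i)=0,\qquad y_j(i)=\frac1{1-p_i}\quad(j\ne i).$$
The nonzero credits lie in $[1,m]$, and $\sum_jy_j(i)/D_j=1/m$. Lemma 4.1 gives a schedule that is also valid for the original budgets. Here $t=0$.

Otherwise $n\ge2$ and $D_1<m^2/(m-1)\le2m$. By (5), $m'>m^2\ge4$. By (6), the remaining list passes from $(m',\min\{g',1\})$. Apply the induction hypothesis to it, and then apply Lemma 4.2. The number of states doubles and $t$ increases by one, which proves the claim.

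Lemmas 3.1 and 2.1 now give sufficiency. Taking $c=\operatorname{Val}$ gives an optimal regular strategy. Its memory is at most $(n-t)2^t\le2^{n-1}$, and $2^t\le\log_2D_n$. Choosing leaf $j$ with probability $\alpha_j/A$ at every visit to the center gives $\operatorname{Val}\le2A+\alpha_1\le3A$. Hence $D_n\le3A/\alpha_n$.

Finally, the test uses $O(n)$ arithmetic operations after sorting. By (5), all intermediate numbers have polynomial bit length. ∎

Two cases have short formulas. If $\alpha_1\le A/2$, then $c=2A$ gives $D_1\ge4$, and the construction from Lemma 4.1 applies directly. Thus $\operatorname{Val}=2A$, and remembering the last leaf is enough.

If $n\ge3$, the test from $(2,0)$ requires
$$c\ge2A,\qquad D_1\ge3,\qquad (D_1-2)(D_2-1)\ge6.\tag{10}$$
Indeed, the first step needs $D_1\ge3$ and produces a pair $(m,g)$ with $m-g=6/(D_1-2)$. The second step needs $D_2\ge m+1-g$. For $n=3$, conditions (10) are the whole test. They give the value stated in Section 2.3.1.

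## 5 The Limits of Randomization and Memory

We first show that the bound $2^{n-1}$ cannot be improved. The example uses Sylvester's numbers $3,7,43,\dots$ as budgets. For $n=2$, it is the star of [9] with rescaled costs.

**Theorem 5.1.** *For every $n\ge2$, there is a star with $n$ leaves on which every optimal regular strategy has at least $2^{n-1}$ memory elements at the center. This includes strategies whose memory updates are randomized and hidden from the Attacker.*

*Proof.* Put $m_0=2$ and $m_k=m_{k-1}(m_{k-1}+1)$. Let
$$D_k=m_{k-1}+1\quad(k<n),\qquad D_n=m_{n-1},\qquad \alpha_k=1/D_k.$$
The test visits the pairs $(m_k,0)$ and succeeds. Since $2A=1$, we have $\operatorname{Val}=1$.

Fix an optimal regular strategy with its best start. It is $1$-safe, so Lemma 3.1 gives a schedule. Let $k<n$. By Lemma 3.2, watching this schedule only on labels at least $k$ gives an $(m_{k-1},0)$-schedule. At a state with label greater than $k$, inequalities (2) and (S1) give
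$$m_{k-1}\,\mathbb EN_k\le D_k-1=m_{k-1}.$$
Hence $N_k=1$ almost surely. In every history of positive probability, any two arrivals at leaves greater than $k$ are therefore separated by an arrival at leaf $k$.

Consider a segment from one arrival at leaf $n$ to a later one, endpoints included. Let $L_k$ count its arrivals at leaves at least $k$. Then $L_n\ge2$ and $L_k\ge2L_{k+1}-1$. Thus $L_1\ge2^{n-1}+1$, and the segment passes through the center at least $2^{n-1}$ times.

Such segments exist because the value is finite. Choose a shortest one among all positive-probability runs of the strategy, with the memory elements recorded. It cannot visit the center twice with the same memory element, since deleting the intervening cycle would give a shorter segment of positive probability. ∎

Let $\operatorname{Det}$ and $\operatorname{Pos}$ be the infima of $\operatorname{Val}(\gamma)$ over deterministic and memoryless strategies, respectively.

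**Theorem 5.2.** *Every star satisfies*
$$\operatorname{Det}\le\kappa\operatorname{Val},\qquad \operatorname{Pos}\le\mu\operatorname{Val},\qquad\text{where}\quad\kappa=\frac{\sqrt{313}-11}4,\quad\mu=\frac{9+\sqrt{41}}{12}.$$
*The first inequality is an equality for costs $(24,18,1)$, and the second for costs $(2,1)$.*

*Proof.* For the upper bounds, put $c=\operatorname{Val}$. By Theorem 3.3, $D_1\ge3$ and $\sum_j2/D_j\le1$.

*Deterministic strategies.* We use $2\kappa^2+11\kappa=24$ and $\kappa>5/3$. As in pinwheel-based algorithms for bamboo trimming [5, 7], we round to integer periods $a_j=\lfloor\kappa D_j/2\rfloor\ge2$. A pinwheel sequence for these periods gives a walk with damage at most $\max_j2a_j\alpha_j\le\kappa c$.

If $n=2$, alternating the leaves is such a sequence. Let $n\ge3$. By Kawamura's theorem, it suffices to show that $\sum_j1/a_j\le5/6$. Note that
$$\frac1{a_j}<\frac{a_j+1}{a_j}\cdot\frac2{\kappa D_j}.$$
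If $a_1\ge3$, the density is less than $4/(3\kappa)<5/6$. If $a_1=2$, then $D_1<6/\kappa$, and (10) gives
$$D_2>1+\frac6{6/\kappa-2}=\frac8\kappa.$$
Thus $a_j\ge4$ for $j\ge2$, and the density is less than
$$\frac12+\frac5{4\kappa}\Big(1-\frac2{D_1}\Big)<\frac12+\frac54\Big(\frac1\kappa-\frac13\Big)<\frac56.$$

For costs $(24,18,1)$, take $c=144/\kappa=3(11+\sqrt{313})>86=2A$. Then $D_1=6/\kappa>3$ and $D_2=8/\kappa$. Conditions (10) hold, so $\operatorname{Val}\le144/\kappa$.

A deterministic strategy of value below $144$ visits every leaf infinitely often. It returns to leaf 1 within two leaf visits and to leaf 2 within three. Every sufficiently late visit to leaf 3 is therefore part of a block $1,3,1$, which contradicts the requirement for leaf 2. Hence $\operatorname{Det}\ge144\ge\kappa\operatorname{Val}$.

*Memoryless strategies.* Choosing leaf $j$ with probability $q_j>0$ has value $\max_j\alpha_j(1+2/q_j)$. The best attack on $j$ starts when the Defender heads for another leaf. So, for $C\ge1$,
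$$\operatorname{Pos}\le Cc\quad\Longleftrightarrow\quad\sum_j\frac{2p_j}{2C-p_j}\le1,\qquad\text{where }p_j=2/D_j.$$
The sum is convex and increasing on the polytope defined by $0\le p_j\le2/3$ and $\sum_jp_j\le1$. It is therefore maximized at the vertex $(2/3,1/3,0,\dots,0)$, where it equals
$$\frac2{3C-1}+\frac2{6C-1}.$$
This is at most one exactly when $C\ge\mu$. For costs $(2,1)$ we have $\operatorname{Val}=6$ and $p=(2/3,1/3)$, so equality holds. ∎

## 6 Pinwheel Scheduling in Expectation

On a complete graph, a safe strategy is a random sequence of tasks with the following property. Given any first $t+1$ entries of positive probability, the first occurrence of $j$ after position $t$ has expected position at most $t+D_j$. For deterministic sequences and integer budgets, this is the pinwheel condition. With randomization, counting is the only obstacle.

**Theorem 6.1.** *Consider a complete graph whose budgets $D_j=c/\alpha_j$ are all integers, or are all at least $3$. Then*
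$$\operatorname{Val}\le c\quad\Longleftrightarrow\quad\sum_j\frac1{D_j}\le1.$$
*When these conditions hold, a regular $c$-safe strategy exists. In particular, $\operatorname{Val}=A$ whenever $\alpha_1\le A/3$.*

*Proof.* Necessity is the counting condition in Theorem 3.3. Assume $\sum_j1/D_j\le1$. Then $D_1=2$ or $D_1\ge3$. If $n=2$, alternate between the targets. Let $n\ge3$.

*Case $D_1\ge3$.* Decrease the budgets until $p_j=1/D_j$ sum to one, keeping $p_j\le1/3$. The states are pairs $(i,k)$ of distinct targets, recording the previous and current vertex. State $(i,k)$ has label $k$ and credits
$$y_k=0,\qquad y_i=1,\qquad y_j=\frac{1-p_i}{1-p_i-p_k}\quad(j\ne i,k).$$
The last expression lies in $[1,2]$ because $p_i+2p_k\le1$. Also $\sum_jp_jy_j=1$.

Define $(i,k)\cdot k=(i,k)$, and $(i,k)\cdot l=(k,l)$ for $l\ne k$. In the latter transition, the credit of $k$ rises from $0$ to $1$. Every other credit starts at least at $1$ and ends at most at $2$. Thus Lemma 4.1 applies with $m=1$.

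At state $(i,k)$, equation (7) for target $k$ reads $q_kD_k=1-(1-q_k)$. Hence $q_k=0$, so consecutive labels differ and Lemma 3.1 applies.

*Case $D_1=2$, with integer budgets.* Use target 1 as the center of a star with leaves $2,\dots,n$. Every walk on this star meets the budget of target 1. By Theorem 4.3, it suffices to show that $D_2,\dots,D_n$ passes from $(2,0)$. The counting condition holds because $\sum_{j\ge2}2/D_j\le1$.

We claim that throughout the test, either $g\ge1$, or $g\ge0$ and $m\ge2$ is an integer. The first alternative persists by (6). Under the second, $D>m$ implies that $e$ is a nonnegative integer. If $e=0$, then $m'=m(m+1)$ and $g'\ge0$. If $e\ge1$, then
$$g'\ge\frac{me}{e+1}\ge1.$$
This proves the claim, so the test succeeds. ∎

The next examples delimit Theorem 6.1.

**Proposition 6.2.** *The following hold on complete graphs.*

1. *For every real $D_1\in(2,3)$, there are budgets $D_2,D_3,D_4\ge3$ with $\sum_j1/D_j<1$ for which no safe strategy exists.*
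2. *If observations include the next two edges, no safe strategy exists for budgets $(2,3,M)$, however large $M$ is.*

*Proof.* For the first part, write $D_1=3-\varepsilon$. Choose $D_2=D_3$ slightly above $3+\varepsilon/(2-\varepsilon)$. The first three reciprocals then sum to less than one, and we take $D_4$ large enough to preserve this. The sum $\sum_{j\le3}(D_j-1)$ can be made arbitrarily close to $6+\varepsilon^2/(2-\varepsilon)$. We may therefore assume that it is below $6+\varepsilon^2$.

Suppose a safe strategy exists. After an arrival at any vertex other than 1, the expected wait for 1 is at most $2-\varepsilon$. So the next vertex is 1 with probability at least $\varepsilon$.

After an arrival at vertex 4, the waits for targets 1, 2, and 3 are distinct positive integers, with sum at least $6$. With probability at least $\varepsilon^2$, both the first and third moves lead to 1, and then the sum is at least $7$. The expected sum is at least $6+\varepsilon^2$, contradicting (S1).

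For the second part, a safe strategy has a history of positive probability ending in $v_{t-2},v_{t-1},v_t$ with $v_t=3$. We must have $v_{t-1}=1$, since otherwise an attack on 1 started at $v_{t-2}$ is known to last at least three steps. The same argument one step later gives $v_{t+1}=1$ almost surely. An attack on 2 started at $v_{t-2}$ then lasts at least four steps. ∎

Deterministic sequences are unaffected by foresight. Together with Kawamura's theorem, these results show that the density threshold for safe strategies with integer budgets is $1$ when one move is foreseen, and $5/6$ when two or more are foreseen.

## 7 Conclusion

On unit-time stars, removing targets in order of cost gives an exact lower bound on the expected damage. It determines the largest possible gains from randomization and memory, and it provides exact baselines for synthesis algorithms such as that of [9]. On complete graphs, the same method removes the density gap of pinwheel scheduling for integer budgets met in expectation.

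We have not determined the value of every complete graph in which one target has more than a third of the total cost. Stars with unequal traversal times also remain open.
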